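\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{A Short Proof of the Oracle Property of the Adaptive Hierarchical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When predictors come in groups, one may wish to select both the groups
and the variables inside them. Zhou and Zhu (2010) showed that their
adaptive hierarchical lasso does this as well as an oracle, in likelihood
models whose dimension grows with the sample size. We give a short,
self-contained proof of their theorem, with the same growth and tuning
conditions. The proof uses only first-order optimality conditions. The
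score is expanded once, and the penalty is never expanded. Sparsity at
both levels is read off from a single coordinate in each group, namely
the selected one with the largest weight. The same choice also shows that
the condition on the weights can be relaxed by a factor equal to the
number of parameters.
\end{abstract}

\begin{quote}\small
{\bf Keywords}: Bi-level selection; Diverging number of parameters;
Group bridge; Hierarchical lasso; Oracle property
\end{quote}

\section{Introduction}

Suppose that a response depends on $P$ predictors through a linear
combination $x\T\beta$, and that the predictors fall into $K$ known
groups, as genes fall into pathways. A coefficient may then vanish for
two reasons: its whole group may be irrelevant, or it may be an
irrelevant member of a relevant group. An estimator has the {\it oracle
property} if it finds the zeros of both kinds with probability tending to
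one, and estimates the other coefficients with the limiting distribution
available to someone who knew the zeros.

For ungrouped variables, the lasso (Tibshirani 1996) produces exact
zeros, and Fan and Li (2001) and Zou (2006) obtained the oracle property
by using folded concave penalties and adaptive weights, respectively. Fan
and Peng (2004) allowed the dimension to diverge. For grouped variables,
the group lasso of Yuan and Lin (2006) keeps or discards each group as a
whole. The group bridge of Huang, Ma, Xie and Zhang (2009) can also
discard single variables, but its selection theory concerns the group
level. Huang, Breheny and Ma (2012) survey these methods.

Zhou and Zhu (2010) penalized the square root of a weighted $L_1$-norm of
each group. Their main result, Theorem 4 of that paper, is the oracle
property at both levels. Related penalties have been analyzed for
survival models by Wang, Nan, Zhou and Zhu (2009), Huang, Liu, Liu and
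Zhao (2014) and Cai (2019). For the theorem itself, the only proof we
know is the original one. The obstacle is that the penalty is neither
convex nor separable, and has infinite slope at a zero group. This puts
it outside the general theories of Fan and Lv (2011) and Loh and
Wainwright (2015). In particular, a large weight need not give a variable
a steep penalty, because a still larger weight elsewhere in the group can
flatten the square root.

Our observation is that this cannot happen to the selected variable with
the {\it largest} weight, and that no other variable has to be examined.
Its stationarity equation bounds the weights of all selected variables in
the group, and the irrelevant variables exceed that bound. Consistency
also follows from a first-order condition, so we never have to estimate
values of the likelihood or of the penalty.

Section \ref{sec:model} gives the criterion and the two facts about it
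that we need. Section \ref{sec:theory} states the asymptotic results, and
Section \ref{sec:disc} compares the argument with earlier ones. The
Appendix contains the regularity conditions and all proofs.

\section{Adaptive Hierarchical Lasso}\label{sec:model}

Let $V_{ni}=(X_{ni},Y_{ni})$, $i=1,\ldots,n$, be observations from a
model with density $f_n(v,\beta)$, where
$\beta\in\Omega_n\subseteq\mathbb{R}^{P_n}$. Let the groups
$\cG_1,\ldots,\cG_{K_n}$ partition $\{1,\ldots,P_n\}$. The adaptive
hierarchical lasso criterion is $Q_n=n(\ell_n-J_n)$, where
\[
 \ell_n(\beta)=\frac1n\sum_{i=1}^n\log f_n(V_{ni},\beta),\qquad
 J_n(\beta)=\lambda_n\sum_{k=1}^{K_n}\sqrt{W_k(\beta)},\qquad
 W_k(\beta)=\sum_{j\in\cG_k}w_j|\beta_j|.
\]
The tuning parameter $\lambda_n>0$ and the weights $w_j\ge0$ may depend
on $n$ and on the data. We write $\|\cdot\|$ for the Euclidean norm,
$\partial_j$ for $\partial/\partial\beta_j$, and $\beta_S$ and $\nabla_S$
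for the subvector and the partial gradient indexed by a set $S$.

\begin{lemma}\label{lem:pen}
Let $j\in\cG_k$ and $\beta_j\ne0$.
\begin{enumerate}
\item[(a)] The derivative $\partial_jJ_n(\beta)$ exists, and
\[
 \beta_j\,\partial_jJ_n(\beta)\ge0,\qquad
 |\partial_jJ_n(\beta)|\le\frac{\lambda_n}{2}\sqrt{w_j/|\beta_j|}.
\]
\item[(b)] If $\beta$ is an interior local maximizer of $Q_n$ at which
$\ell_n$ is differentiable, then
\begin{equation}\label{eq:key}
 \lambda_n^2w_j\le4\,\|\beta_{\cG_k}\|_1\,\|\nabla\ell_n(\beta)\|^2.
\end{equation}
\end{enumerate}
\end{lemma}

The lemma is deterministic. Part (a) limits the bias on the important
variables. Part (b) limits the weight that a selected variable can carry.
No weights appear on the right side of (\ref{eq:key}), and it makes no
difference whether the group is important.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Oracle Property}

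\subsubsection*{Problem Setup}

Let $\beta^0$ be the true parameter, which may change with $n$, and put
\[
 \cA=\{j:\beta_j^0\ne0\},\quad \cD=\{j:\beta_j^0=0\},\quad
 a_n=\max_{j\in\cA}w_j,\quad b_n=\min_{j\in\cD}w_j,\quad
 r_n=\sqrt{P_n/n},
\]
with $\max\emptyset=0$ and $\min\emptyset=\infty$. Thus $\cD$ contains
the zeros of both kinds. Following Zhou and Zhu, we assume throughout
that
\[
 0<c_1\le|\beta_j^0|\le c_2<\infty\qquad(j\in\cA)
\]
for constants $c_1,c_2$, and that conditions (A1)--(A3) of the Appendix
hold. Let $I$ be the Fisher information at $\beta^0$. Its
$\cA\times\cA$ block $I_\cA$ is the information when $\beta_\cD=0$ is
known.

A {\it root-$(n/P_n)$ consistent local maximizer} is an estimator $\hb$
that satisfies $\|\hb-\beta^0\|=O_p(r_n)$ and is a local maximizer of
$Q_n$ with probability tending to one.

One expansion of the score serves for all the results.

\begin{lemma}\label{lem:score}
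The vector $Z=\nabla\ell_n(\beta^0)$ satisfies $\|Z\|=O_p(r_n)$. There
are random variables $H=O_p(P_n/\sqrt n)$ and $M=O_p(P_n^{3/2})$ such
that, for all $\beta^0+u$ in the ball of condition (A3),
\begin{equation}\label{eq:exp}
 \nabla\ell_n(\beta^0+u)=Z-Iu+e(u),\qquad
 \|e(u)\|\le(H+M\|u\|)\,\|u\|.
\end{equation}
\end{lemma}

The next two theorems together give Theorem 4 of Zhou and Zhu (2010).

\begin{theorem}\label{thm:rate}
If $P_n^4/n\to0$ and $\lambda_n\sqrt{a_n}=O_p(n^{-1/2})$, then $Q_n$ has
a root-$(n/P_n)$ consistent local maximizer.
\end{theorem}

\begin{theorem}\label{thm:oracle}
Assume the conditions of Theorem \ref{thm:rate} and
$P_n^2/(\lambda_n^2b_n)=o_p(n)$. Then every root-$(n/P_n)$ consistent
local maximizer $\hb$ has the following properties.
\begin{enumerate}
\item[(a)] Sparsity: $\Pr(\hb_\cD=0)\to1$.
\item[(b)] Asymptotic normality: Suppose further that $P_n^5/n\to0$ and
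$\lambda_n\sqrt{a_n}=o_p((nP_n)^{-1/2})$. For fixed $q$ and any
$q\times|\cA|$ matrices $A_n$ with $A_nA_n\T\to G$,
\[
 \sqrt n\,A_nI_\cA^{1/2}(\hb_\cA-\beta_\cA^0)
 \stackrel{d}{\longrightarrow}\mathcal{N}(0,G).
\]
\end{enumerate}
\end{theorem}

The condition on $b_n$ can be read directly from (\ref{eq:key}). At
$\hb$, the $L_1$-norm is $O_p(P_n)$ and the squared gradient is
$O_p(P_n/n)$. Hence no variable with $\lambda_n^2w_j$ of larger order
than $P_n^2/n$ can be selected.

\subsection{Two Further Consequences}

The following statements are not needed for Theorem \ref{thm:oracle}, but
each takes only a few more lines.

\begin{theorem}\label{thm:more}
Assume the conditions of Theorem \ref{thm:rate}, and let $\hb$ be a
root-$(n/P_n)$ consistent local maximizer.
\begin{enumerate}
\item[(a)] If all weights equal one and $P_nn^{-3/4}/\lambda_n\to0$, then
with probability tending to one, $\hb_{\cG_k}=0$ for all $k$ such that
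$\beta^0_{\cG_k}=0$.
\item[(b)] Theorem \ref{thm:oracle} remains true when its condition on
$b_n$ is weakened to $P_n/(\lambda_n^2b_n)=o_p(n)$.
\end{enumerate}
\end{theorem}

Part (a) is the likelihood form of Zhou and Zhu's Theorem 2. Part (b)
covers the weights $w_j=1/|\tilde\beta_j|$, the form used in their
simulations, over the whole range $\delta_n=P_n^5/n\to0$. Indeed, if the
initial estimate has nonzero entries and
$\|\tilde\beta-\beta^0\|=O_p(r_n)$, then $a_n=O_p(1)$ and
$1/b_n=O_p(r_n)$. The choice $\lambda_n=\delta_n^{1/8}(nP_n)^{-1/2}$
meets the condition on $a_n$ and gives
$P_n/(n\lambda_n^2b_n)=O_p(\delta_n^{1/4})$.

\section{Discussion}\label{sec:disc}

We have derived the oracle property from two bounds on the slope of the
penalty and one expansion of the score. The estimator and the theorem are
due to Zhou and Zhu (2010). Their proof, modeled on Fan and Li (2001) and
Fan and Peng (2004), is the closest earlier work. The differences are as
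follows.

\begin{itemize}
\item For consistency, they compare $Q_n(\beta^0)$ with the values of
$Q_n$ on a sphere. This requires a third-order expansion of the
log-likelihood and a chain of estimates for the increment of each square
root. We maximize over a ball and use the first-order inequality in the
direction of $\beta^0$. That device is borrowed from the literature on
nonconvex $M$-estimation; see Loh and Wainwright (2015). Here it involves
only nonzero coordinates of the estimate, so the singularities of the
penalty play no role.

\item For sparsity, they also start from the stationarity equations. They
multiply these by the coefficients, sum within each group, substitute the
result back, and control two auxiliary sums over all groups to obtain
uniformity. Choosing the largest weight replaces these steps by the
one-line derivation of (\ref{eq:key}), which holds for all selected
variables at once. We have not seen this choice used for this penalty.

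\item They expand the likelihood or its gradient separately for
consistency, sparsity and normality, and rely on Lemmas 5 and 8 and the
proofs of Theorems 1 and 2 of Fan and Peng (2004). We use (\ref{eq:exp})
three times, and the only result we cite in the proofs is the
Lindeberg--Feller theorem. The moment bounds behind (\ref{eq:exp}) and
the check of Lindeberg's condition are standard computations, of the kind
made by Fan and Peng, and are written out below.
\end{itemize}

We have not treated the likelihood ratio test or the overlapping groups
that Zhou and Zhu also discuss; neither is part of their oracle theorem.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Cai, K. (2019). {\it Bi-level Variable Selection and
Dimension-reduction Methods in Complex Lifetime Data Analytics}. Thesis,
University of Calgary.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave
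penalized likelihood and its oracle properties. {\it J. Amer. Statist.
Assoc.} {\bf 96}, 1348--1360.
\item Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with
NP-dimensionality. {\it IEEE Trans. Inform. Theory} {\bf 57}, 5467--5484.
\item Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a
diverging number of parameters. {\it Ann. Statist.} {\bf 32}, 928--961.
\item Huang, J., Breheny, P. and Ma, S. (2012). A selective review of
group selection in high-dimensional models. {\it Statist. Sci.} {\bf 27},
481--499.
\item Huang, J., Liu, L., Liu, Y. and Zhao, X. (2014). Group selection in
the Cox model with a diverging number of covariates. {\it Statist.
Sinica} {\bf 24}, 1787--1810.
\item Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group bridge
approach for variable selection. {\it Biometrika} {\bf 96}, 339--355.
\item Loh, P.-L. and Wainwright, M. J. (2015). Regularized $M$-estimators
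with nonconvexity: statistical and algorithmic theory for local optima.
{\it J. Mach. Learn. Res.} {\bf 16}, 559--616.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the
lasso. {\it J. Roy. Statist. Soc. B} {\bf 58}, 267--288.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge
University Press.
\item Wang, S., Nan, B., Zhou, N. and Zhu, J. (2009). Hierarchically
penalized Cox regression with grouped variables. {\it Biometrika}
{\bf 96}, 307--322.
\item Yuan, M. and Lin, Y. (2006). Model selection and estimation in
regression with grouped variables. {\it J. Roy. Statist. Soc. B}
{\bf 68}, 49--67.
\item Zhou, N. and Zhu, J. (2010). Group variable selection via a
hierarchical lasso and its oracle property. arXiv:1006.2871.
\item Zou, H. (2006). The adaptive lasso and its oracle properties.
{\it J. Amer. Statist. Assoc.} {\bf 101}, 1418--1429.
\end{list}

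\section*{Appendix}

From here on we drop the subscript $n$ from $P$, $r$, $\lambda$, $a$,
$b$, $\ell$ and $J$.

\subsection*{Proof of Lemma \ref{lem:pen}}

If $w_j=0$, then $J$ does not depend on $\beta_j$ and both parts are
trivial. Otherwise $W_k(\beta)\ge w_j|\beta_j|>0$ and
\begin{equation}\label{eq:slope}
 \partial_jJ(\beta)
 =\frac{\lambda w_j\,\mathrm{sgn}(\beta_j)}{2\sqrt{W_k(\beta)}},
\end{equation}
which gives (a).

For (b), let $h$ have the largest weight among the indices in $\cG_k$ at
which $\beta$ is nonzero. Then $w_h\ge w_j$ and
$W_k(\beta)\le w_h\|\beta_{\cG_k}\|_1$. At a local maximizer
$\partial_h\ell=\partial_hJ$, so
\[
 \|\nabla\ell(\beta)\|^2\ \ge\ \{\partial_hJ(\beta)\}^2
 \ =\ \frac{\lambda^2w_h^2}{4W_k(\beta)}
 \ \ge\ \frac{\lambda^2w_j}{4\|\beta_{\cG_k}\|_1}.
\]
\done

\subsection*{Regularity Conditions}

Let $s_i$ and $S_i$ be the gradient and the Hessian of
$\log f_n(V_{ni},\cdot)$ at $\beta^0$. Expectations are taken under
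$\beta^0$, and $C_1,\ldots,C_5$ are positive constants independent of
$n$.

\begin{itemize}
\item[(A1)] For each $n$, the $V_{ni}$ are i.i.d.\ with density
$f_n(\cdot,\beta^0)$. Moreover, $\E s_1=0$ and
$I=\E s_1s_1\T=-\E S_1$.
\item[(A2)] The eigenvalues of $I$ lie in $[C_1,C_2]$. For all $j,l$, we
have $\E(s_{1j}^2s_{1l}^2)\le C_3$ and $\E(S_{1,jl}^2)\le C_4$.
\item[(A3)] On an open set $\omega_n\subseteq\Omega_n$, for almost all
$v$, the third partial derivatives of $\log f_n(v,\cdot)$ exist and
satisfy $|\partial_j\partial_l\partial_m\log f_n(v,\beta)|\le
M_{jlm}(v)$, where $\E M_{jlm}^2(V_{n1})\le C_5$. The set $\omega_n$
contains a ball $\{\|\beta-\beta^0\|\le R_n\}$ with $R_n/r\to\infty$.
\end{itemize}

These are Zhou and Zhu's conditions, with the moment assumptions imposed
only at $\beta^0$ and the size of $\omega_n$ made explicit. The size
requirement says just that, for each fixed $C$, the set $\omega_n$
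eventually contains the ball of radius $Cr$ about $\beta^0$. Zhou and Zhu
use this tacitly when they apply the third-derivative bounds on those
balls, and condition (G) of Fan and Peng (2004) asks that $\omega_n$ be
``large enough.'' It cannot simply be omitted: in a Gaussian linear model
with $\Omega_n=\omega_n$ a ball of radius $1/n$ about $\beta^0$, every
estimator with values in $\Omega_n$ has $\sqrt n(\hb-\beta^0)\to0$.

\subsection*{Proof of Lemma \ref{lem:score}}

With $\|\cdot\|_F$ the Frobenius norm, define
\[
 H=\|\nabla^2\ell(\beta^0)+I\|_F,\qquad
 M=\Big[\sum_{j,l,m}\Big\{\frac1n\sum_{i=1}^n
 M_{jlm}(V_{ni})\Big\}^2\Big]^{1/2}.
\]
The entries of $Z$ and of $\nabla^2\ell(\beta^0)+I$ are averages of
centered i.i.d.\ variables, so $\E\|Z\|^2\le C_2P/n$ and
$\E H^2\le C_4P^2/n$. Jensen's inequality gives $\E M^2\le C_5P^3$. The
three orders follow from Markov's inequality. By (A3) and the
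Cauchy--Schwarz inequality,
\[
 \|\nabla^2\ell(\beta^0+tu)+I\|_F\le H+M\|u\|
 \qquad(0\le t\le1,\ \|u\|\le R_n).
\]
Since $e(u)=\int_0^1\{\nabla^2\ell(\beta^0+tu)+I\}u\,dt$, this proves
(\ref{eq:exp}). \done

\subsection*{Proof of Theorem \ref{thm:rate}}

Whenever $\|\beta-\beta^0\|\le c_1/2$, we have $|\beta_j|\ge c_1/2$ for
$j\in\cA$, so Lemma \ref{lem:pen}(a) gives
\begin{equation}\label{eq:tau}
 \|\nabla_\cA J(\beta)\|\le\tau:=\lambda\sqrt{Pa/(2c_1)}=O_p(r).
\end{equation}
Let $\rho=\min\{R_n,\ c_1/2,\ (rP^{-3/2})^{1/2}\}$. Since
$rP^{3/2}=(P^4/n)^{1/2}\to0$, we have $r/\rho\to0$ and $H+M\rho=o_p(1)$.

Let $\hb=\beta^0+u$ maximize the continuous function $Q_n$ over the ball
$\|u\|\le\rho$, with ties broken lexicographically. If $u_j\ne0$, then
$\hb_j\ne0$: for $j\in\cA$ because $\rho\le c_1/2$, and for $j\in\cD$
because $\hb_j=u_j$. Moving this coordinate toward $\beta_j^0$ stays in
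the ball and so cannot increase $Q_n$. Hence
\[
 u_j\,\partial_j\ell(\hb)\ge u_j\,\partial_jJ(\hb).
\]
For $j\in\cD$ the right side is nonnegative, by Lemma \ref{lem:pen}(a).
Summing over the $j$ with $u_j\ne0$, and using (\ref{eq:tau}) and
(\ref{eq:exp}), we get
\[
 -\tau\|u\|\ \le\ u\T\nabla\ell(\hb)
 \ \le\ \|Z\|\,\|u\|-(C_1-H-M\rho)\|u\|^2.
\]
With probability tending to one, $H+M\rho\le C_1/2$, and then
$\|u\|\le2(\|Z\|+\tau)/C_1$. Thus $\|u\|=O_p(r)=o_p(\rho)$. So, with
probability tending to one, $\hb$ is interior to the ball and is a local
maximizer of $Q_n$. \done

\subsection*{Proof of Theorem \ref{thm:oracle}}

Put $u=\hb-\beta^0$. We work on the event that $\hb$ is a local maximizer
and $\|u\|<\min(R_n,c_1/2)$, whose probability tends to one. From
$\|u\|=O_p(r)$, Lemma \ref{lem:score} and
$\|\hb\|_1\le c_2P+\sqrt P\|u\|$, we have
\begin{equation}\label{eq:orders}
 \|e(u)\|=O_p(P^{5/2}/n)=o_p(r),\qquad
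 \|\nabla\ell(\hb)\|=O_p(r),\qquad \|\hb\|_1=O_p(P).
\end{equation}

(a) If $\hb_j\ne0$ for some $j\in\cD$, then $w_j\ge b$, and
(\ref{eq:key}) forces
\[
 1\le\frac{4\|\hb\|_1\|\nabla\ell(\hb)\|^2}{\lambda^2b}.
\]
By (\ref{eq:orders}), the right side is
$O_p(1)\,P^2/(n\lambda^2b)=o_p(1)$. Hence $\Pr(\hb_\cD\ne0)\to0$.

\medskip
(b) By (a) we may assume $u_\cD=0$. The coordinates of $\hb$ in $\cA$ are
nonzero, so $\nabla_\cA\ell(\hb)=\nabla_\cA J(\hb)$. By (\ref{eq:exp}),
(\ref{eq:tau}) and (\ref{eq:orders}),
\[
 \sqrt n\,\|I_\cA u_\cA-Z_\cA\|\le\sqrt n\,\|e(u)\|+\sqrt n\,\tau
 =O_p\big(\sqrt{P^5/n}\big)+\lambda\sqrt{nPa/(2c_1)}=o_p(1).
\]
The matrices $A_nI_\cA^{-1/2}$ have bounded operator norm, because
$A_nA_n\T\to G$ and the eigenvalues of $I_\cA$ are at least $C_1$.
Multiplying by them gives
\[
 \sqrt n\,A_nI_\cA^{1/2}u_\cA=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1),
 \qquad \xi_i=A_nI_\cA^{-1/2}s_{i,\cA}.
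\]
For each $n$ the $\xi_i$ are i.i.d.\ and centered, and their covariance
$A_nA_n\T$ tends to $G$. Since $\E\|s_1\|^4\le C_3P^2$, for every
$\epsilon>0$ we have
\[
 \E\big[\|\xi_1\|^2\,1\{\|\xi_1\|>\epsilon\sqrt n\}\big]
 \le\frac{\E\|\xi_1\|^4}{\epsilon^2n}=O(P^2/n)\to0.
\]
These are the hypotheses of the Lindeberg--Feller theorem (van der Vaart
1998, Proposition 2.27), whose conclusion is that $n^{-1/2}\sum_i\xi_i$
converges in distribution to $\mathcal{N}(0,G)$. \done

\subsection*{Proof of Theorem \ref{thm:more}}

We keep the notation and the event of the preceding proof. The bounds
(\ref{eq:orders}) did not use the condition on $b$. Also
$\|u\|_1\le\sqrt P\|u\|=O_p(P/\sqrt n)$.

\medskip
(a) If $\beta^0_{\cG_k}=0$, then $\|\hb_{\cG_k}\|_1\le\|u\|_1$. So if any
such group is selected, (\ref{eq:key}) forces
$\lambda^2\le4\|u\|_1\|\nabla\ell(\hb)\|^2$. The right side is
$O_p(P^2n^{-3/2})=o_p(\lambda^2)$, so the probability of this tends to
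zero.

\medskip
(b) Only sparsity needs a new proof, since normality used the condition
on $b$ only through sparsity. We may assume $b>0$. If $\hb_\cD=0$, put
$x=0$. Otherwise let $h$ have the largest weight among the selected
indices {\it in $\cD$}, let $\cG_k$ be its group, and put
$x=n\lambda^2w_h$. Then $W_k(\hb)\le a\|\hb\|_1+w_h\|u\|_1$. Stationarity
in coordinate $h$ and (\ref{eq:slope}) give
\[
 x^2\le4n\|\nabla\ell(\hb)\|^2
 \big(n\lambda^2a\|\hb\|_1+x\|u\|_1\big)
 =O_p(P^2)+x\,O_p(P^2/\sqrt n).
\]
As $P^2/\sqrt n\to0$, it follows that $x=O_p(P)$. Therefore
$\Pr(\hb_\cD\ne0)\le\Pr(x\ge n\lambda^2b)\to0$. \done

\end{document}
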